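# A SHORT PROOF OF THE LARGE DEVIATIONS RATES FOR QUANTILE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When simulated systems are ranked by their quantiles, the sampling budget should be divided so that the probability of an incorrect selection decays quickly. Pasupathy, Szechtman, and Yücesan (2010) derived the decay rate from a limit for the cumulant generating function of a sample quantile. We obtain both the limit and the rate from one two-sided bound on a beta integral, without Stirling's formula, local expansions, or any theorem of large deviations theory. For independent samples, quantile levels in $(0,1)$, and fixed positive budget fractions, the rate is found for arbitrary distributions. The cumulant limit needs a growth condition, which the original hypotheses imply. In the continuous case we recover the original formula. In the finite-support case that formula is correct for nonpositive arguments and false for positive ones, and we give the correct limit.

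## 1 INTRODUCTION

Ranking and selection procedures use simulation output to choose among finitely many system designs. Observations are costly, so the analyst must decide how many each design receives. Glynn and Juneja (2004) base this decision on the exponential rate at which the probability of a wrong choice vanishes as the budget grows. Their designs are compared by their means. When the concern is a large loss or a long delay, a quantile is often the better criterion.

Pasupathy, Szechtman, and Yücesan (2010), henceforth PSY, carry this approach over to quantiles. Their main result is the limit of the scaled cumulant generating function of a sample quantile (their Propositions 1 and 3), together with the selection rate that it yields. For continuous populations they use Stirling's formula, a Taylor expansion about a maximizer, a rescaling, and two further expansions. Discrete populations require a separate computation. The selection rate then comes from a Legendre transform and the Gärtner–Ellis theorem.

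Other routes to the large deviations of sample quantiles are available. Hashorva, Macci, and Pacchiarotti (2013) prove a large deviation principle for continuous, strictly increasing distribution functions, while Duffy, Macci, and Torrisi (2011) give a sample path version that allows jumps. Honnappa (2017) treats uniform order statistics through exponential spacings and a change of measure, and transfers the result by the quantile transform. Shin, Broadie, and Zeevi (2022) build sequential sampling policies on the selection rate. The shortest earlier argument known to us writes the tail of a sample quantile as a binomial tail and applies Cramér's theorem. It gives the tail exponents of Xu and Miao (2011), and Fan (2023) uses the same reduction for sharp asymptotics. To reach the results of PSY from there, one must still pass from tails to exponential moments, for instance by Varadhan's lemma and a tail estimate, and from one population to comparisons between two.

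In this paper, a single elementary estimate, inequality (7), replaces these steps. Its ingredients are classical. The quantile transform and the beta law of a uniform order statistic can be found in David and Nagaraja (2003), and PSY also start from the density of an order statistic. The estimate adapts the textbook proof that $L^n$ norms converge to the essential supremum, which is the simplest form of Laplace's principle. Our growth condition is modeled on the moment condition in Varadhan's lemma (Dembo and Zeitouni 1998, Theorem 4.3.1). The contribution is the short derivation, which needs no smoothness and also exposes an error in the discrete result of PSY. We claim no priority for the rate formulas.

Section 2 fixes the notation and Section 3 proves the estimate. Sections 4 and 5 deduce the continuous and discrete results. Section 6 derives the selection rate and, for completeness, the allocation rules.

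## 2 PROBLEM DEFINITION

Population $i\in\{1,\dots,d\}$ has distribution function $F_i$ and quantile function $Q_i(u)=\inf\{t:F_i(t)\ge u\}$, $0<u<1$. The function $Q_i$ is nondecreasing and left-continuous, and

$$Q_i(u)\le x\iff u\le F_i(x). \tag{1}$$

Fix levels $\alpha_i\in(0,1)$ and put $q_i=Q_i(\alpha_i)$. Given a budget $n$ and fixed fractions $p_i>0$, we draw $n_i$ observations from population $i$, where $n_i$ is $np_i$ rounded to an integer in either direction. All observations are independent. The estimator $\hat q_i$ is the $k_i$-th smallest observation from population $i$, where $k_i=\lceil\alpha_in_i\rceil$.

In the selection problem, $q_1\le\dots\le q_m<q_{m+1}\le\dots\le q_d$, and we wish to separate $\mathcal A=\{1,\dots,m\}$ from $\mathcal B=\{m+1,\dots,d\}$. The event of incorrect selection is

$$IS=\Big\{\max_{i\in\mathcal A}\hat q_i\ge\min_{j\in\mathcal B}\hat q_j\Big\}.$$

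The answers involve the Bernoulli relative entropy

$$K_i(u)=\alpha_i\log\frac{\alpha_i}{u}+(1-\alpha_i)\log\frac{1-\alpha_i}{1-u},\qquad K_i(0)=K_i(1)=\infty .$$

This function decreases to $K_i(\alpha_i)=0$ and then increases. Writing $F_i(x^-)$ for the left limit, define

$$I_i(x)=\min_{F_i(x^-)\le u\le F_i(x)}K_i(u)=\begin{cases}K_i(F_i(x)),&x<q_i,\\ 0,&x=q_i,\\ K_i(F_i(x^-)),&x>q_i.\end{cases} \tag{2}$$

Thus $I_i$ is nonincreasing to the left of $q_i$ and nondecreasing to the right. If $F_i$ is continuous, then $I_i=K_i\circ F_i$, which is the rate function of PSY. Since (1) gives $F_i(Q_i(u)^-)\le u\le F_i(Q_i(u))$, we have

$$I_i(Q_i(u))\le K_i(u). \tag{3}$$

With $\inf\emptyset=\infty$, the shape of $K_i$ also shows that

$$I_i(x)=\inf_{F_i(x^-)<u<1}K_i(u)\quad(x\ge q_i),\qquad I_i(x)=\inf_{0<u<F_i(x)}K_i(u)\quad(x\le q_i). \tag{4}$$

## 3 GENERAL CASE

By (1), we may generate the sample from population $i$ by applying $Q_i$ to independent uniform variables. Since $Q_i$ preserves order, $\hat q_i=Q_i(V_i)$, where $V_i$ is the $k_i$-th smallest of $n_i$ uniforms. For $V_i$ to lie at a given point, $k_i-1$ of the other uniforms must fall below it and $n_i-k_i$ above it. Hence the density of $V=(V_1,\dots,V_d)$ on $(0,1)^d$ is proportional to

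$$b_n(u)=\prod_i u_i^{k_i-1}(1-u_i)^{n_i-k_i}.$$

We compare $b_n$ with powers of

$$W(u)=\prod_i u_i^{p_i\alpha_i}(1-u_i)^{p_i(1-\alpha_i)}.$$

Each exponent in $b_n$ is within $2$ of the corresponding exponent in $W^n$, and all bases lie in $(0,1)$. With $\kappa=2/\min_i p_i\alpha_i(1-\alpha_i)$, it follows that

$$W^{n+\kappa}\le b_n\le W^{n-\kappa}. \tag{5}$$

Let $\|\cdot\|$ denote the essential supremum for Lebesgue measure on $(0,1)^d$. The maximum of $W$ is at $(\alpha_1,\dots,\alpha_d)$, so

$$W/\|W\|=e^{-K_{\mathbf p}},\qquad\text{where}\quad K_{\mathbf p}(u)=\sum_ip_iK_i(u_i). \tag{6}$$

**Proposition 1.** *If $h:(0,1)^d\to[0,\infty)$ is measurable and $h^2W$ is bounded, then*

$$\lim_{n\to\infty}\big(E[h(V)^n]\big)^{1/n}=\big\|he^{-K_{\mathbf p}}\big\|.$$

*Proof.* Let $M=\|hW\|$, which is finite because $(hW)^2\le h^2W$. If $M=0$, both sides vanish. Otherwise, for $0<s<M$ and $n>2\kappa$, (5) gives

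$$s^n\int_{\{hW>s\}}W^\kappa\ \le\ \int h^nb_n\ \le\ \int(hW)^{n-2\kappa}(h^2W)^\kappa\ \le\ M^{n-2\kappa}\,\|h^2W\|^\kappa. \tag{7}$$

The leftmost integral is positive and does not depend on $n$. Taking $n$-th roots, and letting $n\to\infty$ and then $s\uparrow M$, we get $(\int h^nb_n)^{1/n}\to\|hW\|$. The case $h=1$ reads $(\int b_n)^{1/n}\to\|W\|$. Since $E[h(V)^n]=\int h^nb_n\big/\int b_n$, the claim follows from (6). □

From here until Section 6 we consider one population with sample size $n$, and drop the index $i$. For real $\theta$ put

$$\Lambda_n(\theta)=\log Ee^{\theta\hat q},\qquad \Lambda(\theta)=\sup_{0<u<1}\{\theta Q(u)-K(u)\}.$$

**Proposition 2.** *For any distribution function $F$ and any $\theta$ with $\Lambda(2\theta)<\infty$,*

$$\lim_{n\to\infty}\frac1n\Lambda_n(n\theta)=\Lambda(\theta).$$

*Proof.* Apply Proposition 1 with $d=1$, $p_1=1$, and $h=e^{\theta Q}$, noting that $h^2W\le\|W\|e^{\Lambda(2\theta)}$. The function $he^{-K}$ is left-continuous on $(0,1)$, so its essential supremum equals its supremum $e^{\Lambda(\theta)}$. □

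PSY express the limit as the maximum, over $t$ in the support, of

$$g_\theta(t)=\theta t-K(F(t)).$$

It remains to compare that maximum with $\Lambda(\theta)$.

## 4 CONTINUOUS CASE

The next statement is Proposition 1 of PSY, without their assumption that the density has a bounded derivative. Let $S=\{t:0<F(t)<1\}$ be the interval on which $g_\theta$ is finite. Note that $g_\theta''$ does not depend on $\theta$.

**Proposition 3.** *Suppose that $F$ is continuous and that $g_\theta$ is twice differentiable on $S$ with $\sup_S g_\theta''<0$. Then, for every real $\theta$,*

$$\lim_{n\to\infty}\frac1n\Lambda_n(n\theta)=\max_{t\in S}g_\theta(t).$$

*Proof.* The function $F$ is strictly increasing on $S$, since $g_\theta$ would be affine on an interval where $F$ is constant. The substitution $u=F(t)$ therefore gives $\Lambda(\theta)=\sup_Sg_\theta$. The bound on $g_\theta''$ puts each $g_\theta$ below a downward parabola. Hence $\Lambda$ is finite everywhere, and Proposition 2 applies. The supremum is attained because $g_\theta\to-\infty$ at both ends of $S$: at an infinite end by the parabola, and at a finite end because $K(F(t))\to\infty$. □

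This also gives the Legendre transform in equation (15) of PSY. For $x\in S$ we have $\theta x-\Lambda(\theta)\le K(F(x))$, and by concavity equality holds when $\theta$ is chosen so that $g_\theta'(x)=0$.

## 5 DISCRETE CASE

Proposition 3 of PSY concerns a finite support $\mathcal L$ with $F(q)=\alpha$. It asserts that the limit is $\max_{\mathcal L}g_\theta$ whenever $g_\theta$ is strictly unimodal on $\mathcal L$.

That statement is false for $\theta>0$. Take the uniform distribution on $\{0,1\}$ and $\alpha=1/2$. Then $g_\theta(0)=0$ and $g_\theta(1)=-\infty$, so the hypotheses hold and the asserted limit is $0$. For odd $n$, however, symmetry makes $\hat q$ uniform on $\{0,1\}$, and

$$\frac1n\Lambda_n(n\theta)=\frac1n\log\frac{1+e^{n\theta}}2\to\theta .$$

The discrepancy arises because the mass function used by PSY omits the samples in which $\hat q$ ties with the next order statistic. The following result proves their formula wherever it is true and corrects it elsewhere. Unimodality is not needed.

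**Proposition 4.** *If $F$ has finite support $\mathcal L$, then for every real $\theta$,*

$$\lim_{n\to\infty}\frac1n\Lambda_n(n\theta)=\max_{t\in\mathcal L}\{\theta t-I(t)\}. \tag{8}$$

*If also $F(q)=\alpha$, this limit equals $\max_{\mathcal L}g_\theta$ when $\theta\le0$, and is strictly larger when $\theta>0$.*

*Proof.* Since $Q$ is bounded, Proposition 2 applies. For $t\in\mathcal L$, we have $Q(u)=t$ exactly when $F(t^-)<u\le F(t)$, and the infimum of $K$ over these $u$ is $I(t)$. This proves (8).

Now let $F(q)=\alpha$. Both $\theta t-I(t)$ and $g_\theta(t)$ are at most $\theta t$, with equality at $t=q$. If $\theta\le0$, both maxima may therefore be taken over $t\le q$, where the two functions agree by (2). If $\theta>0$, then $g_\theta$ is maximized at some $t\ge q$ with $F(t)<1$. The next support point $t'>t$ has $I(t')=K(F(t))$, so $\theta t'-I(t')>g_\theta(t)$. □

## 6 QUANTILE SELECTION

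We return to $d$ populations. The selection rate does not require the cumulant limits. Taking $h$ in Proposition 1 to be the indicator of any Borel set $D\subseteq(0,1)^d$ gives

$$\lim_{n\to\infty}\frac1n\log P(V\in D)=-\operatorname*{ess\,inf}_DK_{\mathbf p}, \tag{9}$$

where the essential infimum over a null set is $\infty$. For $i\in\mathcal A$ and $j\in\mathcal B$, define

$$G_{i,j}(p_i,p_j)=\inf_{q_i\le x\le q_j}\{p_iI_i(x)+p_jI_j(x)\}\in[0,\infty]. \tag{10}$$

By the monotonicity noted after (2), the infimum over all real $x$ has the same value.

**Proposition 5.** *For arbitrary distribution functions with $q_1\le\dots\le q_m<q_{m+1}\le\dots\le q_d$, and fixed positive $p_1,\dots,p_d$,*

$$\lim_{n\to\infty}\frac1n\log P(IS)=-\min_{i\in\mathcal A,\,j\in\mathcal B}G_{i,j}(p_i,p_j).$$

*Proof.* The event $IS$ says that $V$ lies in one of the sets $D_{i,j}=\{u:Q_i(u_i)\ge Q_j(u_j)\}$. An essential infimum over a finite union is the least of the essential infima over its members. By (9), it suffices to show that $\operatorname{ess\,inf}_{D_{i,j}}K_{\mathbf p}=G_{i,j}$.

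Let $u\in D_{i,j}$, and let $x$ be the point of $[q_i,q_j]$ nearest to $Q_i(u_i)$. Then $x$ lies between $q_i$ and $Q_i(u_i)$, and also between $q_j$ and $Q_j(u_j)$, endpoints included. Monotonicity and (3) give

$$K_{\mathbf p}(u)\ge p_iI_i(Q_i(u_i))+p_jI_j(Q_j(u_j))\ge p_iI_i(x)+p_jI_j(x)\ge G_{i,j}.$$

Conversely, let $x\in[q_i,q_j]$. By (1), $D_{i,j}$ contains the open box $\{u:u_i>F_i(x^-),\ u_j<F_j(x)\}$. By (4), the infimum of $K_{\mathbf p}$ on this box is $p_iI_i(x)+p_jI_j(x)$. For a continuous function on an open set, the infimum and the essential infimum agree. Minimizing over $x$ gives $\operatorname{ess\,inf}_{D_{i,j}}K_{\mathbf p}\le G_{i,j}$. □

For continuous populations this is the formula of PSY, now without any differentiability or concavity assumption. When there are atoms, their $K_i\circ F_i$ must be replaced by (2).

### 6.1 Allocating the budget

The optimality conditions of PSY follow from Proposition 5 by the convex programming argument of Glynn and Juneja (2004), which we include for completeness. Call $\mathbf p$ optimal if it maximizes $\zeta(\mathbf p)=\min_{i,j}G_{i,j}(p_i,p_j)$ among positive vectors with sum $1$.

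We use the Karush–Kuhn–Tucker theorem in the following form (Boyd and Vandenberghe 2004, Section 5.5.3). Suppose a linear function is maximized on an open convex set, subject to finitely many differentiable convex inequality constraints that some point satisfies strictly. Then a feasible point is optimal if and only if it admits nonnegative multipliers satisfying stationarity and complementary slackness.

**Proposition 6.** *Suppose that every population satisfies the hypotheses of Proposition 3 and that every $G_{i,j}$ is finite. Then (10) has a unique minimizer $x_{i,j}=x_{i,j}(\mathbf p)$. A positive $\mathbf p$ with sum $1$ is optimal if and only if there are $\beta\ge0$ and $\lambda_{i,j}\ge0$ with $\sum_{i,j}\lambda_{i,j}=1$ such that*

$$\sum_{j\in\mathcal B}\lambda_{i,j}I_i(x_{i,j})=\beta\quad(i\in\mathcal A),\qquad\sum_{i\in\mathcal A}\lambda_{i,j}I_j(x_{i,j})=\beta\quad(j\in\mathcal B),$$

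*and $\lambda_{i,j}=0$ whenever $G_{i,j}>\zeta(\mathbf p)$. In that case $\zeta(\mathbf p)>0$, and every row and every column of $(G_{i,j})$ has minimum $\zeta(\mathbf p)$.*

*Proof.* The objective in (10) is continuous with values in $[0,\infty]$ and strictly convex where finite. It therefore has a unique minimizer, which by compactness is continuous in $\mathbf p$. At $q_i$ the objective is either infinite or has derivative $p_jI_j'(q_i)<0$. The symmetric statement holds at $q_j$, so $q_i<x_{i,j}<q_j$. Thus $a(\mathbf p)=(I_i(x_{i,j}),I_j(x_{i,j}))$ is continuous and has positive entries.

For $\delta=(p_i'-p_i,\,p_j'-p_j)$, minimality gives

$$a(\mathbf p')\cdot\delta\le G_{i,j}(p_i',p_j')-G_{i,j}(p_i,p_j)\le a(\mathbf p)\cdot\delta,$$

so $G_{i,j}$ has gradient $a(\mathbf p)$. It is also positive, and it is concave as an infimum of linear functions. Now maximize $z$ over real $z$ and positive $\mathbf p$, subject to $z\le G_{i,j}$ and $\sum_kp_k\le1$. This program is strictly feasible, and by homogeneity nothing is lost by requiring $\sum_kp_k=1$. Its Karush–Kuhn–Tucker conditions are the stated ones.

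Some $\lambda_{i,j}$ is positive, so $\beta>0$. Each row and each column therefore contains a positive multiplier, and at that entry $G_{i,j}=\zeta(\mathbf p)$. □

### 6.2 Crossing a threshold

Let the distributions again be arbitrary, and fix $c\in[q_m,q_{m+1}]$. Let $IS_c$ be the event that $\hat q_i\ge c$ for some $i\in\mathcal A$ or $\hat q_j\le c$ for some $j\in\mathcal B$. PSY use strict inequalities, which is almost surely equivalent for continuous populations. Weak inequalities ensure that $IS\subseteq IS_c$ even when ties occur.

Up to a null set, $IS_c$ is the union of the events $\{V_i>F_i(c^-)\}$, $i\in\mathcal A$, and $\{V_j<F_j(c)\}$, $j\in\mathcal B$. Hence (9) and (4) give

$$\lim_{n\to\infty}\frac1n\log P(IS_c)=-\min_kp_kI_k(c).$$

Suppose that $0<I_k(c)<\infty$ for all $k$, and put $H(c)=\sum_k1/I_k(c)$. If $\sum_kp_k=1$, then $H(c)\min_kp_kI_k(c)\le1$, with equality exactly when

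$$p_k=\frac{1}{H(c)I_k(c)},\qquad k=1,\dots,d.$$

This is the allocation that PSY obtain by following Szechtman and Yücesan (2008). Under it, $\lim_n n^{-1}\log P(IS)\le-1/H(c)$.

## 7 CONCLUDING REMARKS

We derived the cumulant limit and the selection rate from Proposition 1, taking $h$ to be an exponential for the first and an indicator for the second. Three features keep the argument short. On the uniform scale, continuous and discrete populations lead to the same density. The normalizing constant of that density is the case $h=1$ of the integral being estimated, so no factorial is evaluated. Finally, the estimate allows measurable $h$, so probabilities are obtained directly and need not be recovered from cumulants.

## REFERENCES

Boyd, S., and L. Vandenberghe. 2004. *Convex optimization*. Cambridge: Cambridge University Press.

David, H. A., and H. N. Nagaraja. 2003. *Order statistics*. 3rd ed. Hoboken, New Jersey: Wiley.

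Dembo, A., and O. Zeitouni. 1998. *Large deviations techniques and applications*. 2nd ed. New York: Springer.

Duffy, K. R., C. Macci, and G. L. Torrisi. 2011. Sample path large deviations for order statistics. *Journal of Applied Probability* 48:238–257.

Fan, X. 2023. Sharp moderate and large deviations for sample quantiles. arXiv:2306.15980.

Glynn, P. W., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Hashorva, E., C. Macci, and B. Pacchiarotti. 2013. Large deviations for proportions of observations which fall in random sets determined by order statistics. *Methodology and Computing in Applied Probability* 15:875–896.

Honnappa, H. 2017. Rare events of transitory queues. arXiv:1705.08410.

Pasupathy, R., R. Szechtman, and E. Yücesan. 2010. Selecting small quantiles. In *Proceedings of the 2010 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

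Shin, D., M. Broadie, and A. Zeevi. 2022. Practical nonparametric sampling strategies for quantile-based ordinal optimization. *INFORMS Journal on Computing* 34. doi:10.1287/ijoc.2021.1071.

Szechtman, R., and E. Yücesan. 2008. A new perspective on feasibility determination. In *Proceedings of the 2008 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Xu, S., and Y. Miao. 2011. Limit behaviors of the deviation between the sample quantiles and the quantile. *Filomat* 25(2):197–206.
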